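# THE PRICE OF FIXED FEATURES IN GRAPH RECONSTRUCTABILITY: EXPONENT 3/2 FOR CONSTANT-DEPTH GNNS ON TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nearly orthogonal random features carry a strong guarantee: one feature matrix, drawn once, lets a GNN reconstruct *every* bounded-degree graph from inner products of its node embeddings. We study what such a guarantee costs on $n$-node trees of maximum degree $D$. One message-passing layer, followed by an MLP of width $O(n)$, achieves embedding dimension $O(D^{3/2}\log n)$. Conversely, fix any depth $L$ and any $\eta>0$. Once $D$ and $\log n/\log D$ are large enough, every depth-$L$ network with fixed features needs dimension at least $D^{3/2-\eta}$. This lower bound assumes nothing about width, precision, norms or margins. The two bounds determine the exponent $3/2$ when $\log D\ll\log n\le D^{o(1)}$. Features drawn afresh for each tree succeed with high probability in dimension $O(D\log n)$, so in this range fixing the features has a polynomial cost.

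## 1 INTRODUCTION

Graph neural networks (GNNs) compute node embeddings from local neighborhoods, and links are commonly scored by inner products of these embeddings. The paper *On Reconstructability of Graph Neural Networks* (Anonymous, n.d.), which we call the GRNN paper, asks when these scores rank every neighbor of a node above every non-neighbor. To keep the dimension small, it proposes *Nearly Orthogonal Random Features (NORF)*: unit vectors whose pairwise inner products are smaller than $\delta$ in absolute value.

Its Theorem 1 shows that $\delta<1/(8D)$ suffices for one GCN layer on graphs of maximum degree $D$, which gives dimension $O(D^2\log n)$. This condition involves the features alone. They can therefore be drawn once and used on all graphs, including graphs chosen after the features are known. The paper goes on to claim a guarantee of the same kind in dimension $O(\log n)$, regardless of the degree.

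We ask how far a guarantee of this kind can be improved by choosing other features, other aggregators or more layers. Trees are a natural test. Each tree has a reconstructing embedding of constant dimension, and freshly drawn features reconstruct it in dimension $O(D\log n)$. Any larger cost is caused by using one local rule, with one feature matrix, for all trees.

The answer is neither linear nor quadratic in the degree. Our contributions are the following.

- We construct one GIN layer on fixed NORF, with an explicit MLP of width $O(n)$, that reconstructs all trees of maximum degree $D$ in dimension $O(D^{3/2}\log n)$. It also handles all graphs of maximum degree $D$ in which unlinked nodes share at most $D^{3/4}$ neighbors.
- Our main result is that no fixed depth improves the exponent $3/2$ on trees, provided that $D$ and $\log n/\log D$ are large. In particular, the degree-free claim of the GRNN paper cannot hold.
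- We show that the MLP is needed. Without it, a GCN or GIN layer on fixed NORF requires dimension $\Omega(D^2)$ on trees with $n\ge D^5$ nodes.

## 2 RELATED WORKS

Geometric representations of graphs are usually studied with the whole graph in view. Frankl & Maehara (1988) obtain dimension $O(D^2\log n)$ by random projection. Reiterman et al. (1989) show that some cubic graphs need dimension $\Omega(\log n/\log\log n)$. Lower bounds of this type cannot give our result, since every planar graph has a dot product representation in dimension four (Kang et al., 2011).

For GNNs, random features increase expressive power (Sato et al., 2021; Abboud et al., 2021), although limitations remain across graph sizes (Nerem et al., 2026). Dong et al. (2024) use nearly orthogonal features to estimate common neighbors. Loukas (2020) proves lower bounds from limits on message size, whereas we allow arbitrary messages.

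The closest quantitative results concern the encoding of all $D$-element subsets of $[n]$. Garg et al. (2026) show that linear encoding with linear decoding needs dimension nearly quadratic in $D$; our Proposition 2 is an analogue for GNNs. With nonlinear encoding, Bangachev et al. (2026) show that dimension $\Theta(D\log(n/D))$ is necessary and sufficient for a margin of optimal order. Both works compare the code of a set only with the code of an element. Reconstructability also compares two neighborhoods, and this produces the exponent $3/2$. We know of no earlier result giving this exponent, or separating fixed from fresh features for this task.

Several of our tools have precedents. The upper bound uses one step of the dual certificate construction of Candès & Tao (2005). The lower bound uses the polynomial method for spherical codes (Delsarte et al., 1977) and Möbius centering (Hersch, 1970; Spielman & Teng, 2007). It alternates between node and edge neighborhoods, as in round elimination (Linial, 1992; Khoury & Schild, 2025). Lemma 4 is modeled on the substate theorem of Jain et al. (2009).

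## 3 PRELIMINARY

Graphs have node set $[n]$, and $N(i)$ is the neighborhood of node $i$. We assume $2\le D<n$ and write $\mathcal T_{n,D}$ for the set of trees on $[n]$ with maximum degree at most $D$. The features $x_1,\dots,x_n\in\mathbb R^d$ are the columns of a matrix $X$. *Random sign features* have independent uniform entries $\pm1/\sqrt d$, and are our instance of NORF.

A GIN layer with self-embedding weight $a\ge1$ computes

$$h_i=\mathrm{MLP}\Big(a x_i+\sum_{j\in N(i)}x_j\Big).\tag{1}$$

We call the layer *linear* if the MLP is the identity. The proofs in the GRNN paper bound inner products before the MLP, so they concern linear layers. At nodes of degree $D$, its GCN layer is the case $a=D$, up to a common scalar.

## 4 THEORETICAL ANALYSIS FRAMEWORK

We use the criterion in Proposition 1 of the GRNN paper.

**Definition 1** (Reconstruction). *Vectors $h_1,\dots,h_n$ reconstruct a graph if $\langle h_i,h_j\rangle>\langle h_i,h_k\rangle$ for all distinct $i,j,k$ with $j\in N(i)$ and $k\notin N(i)$.*

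**Definition 2** (Encoder). *A depth-$L$ encoder of dimension $d$ is any function that computes $h_i\in\mathbb R^d$ from the radius-$L$ ball around $i$, given with its root and all node identities. It may depend on $n$ and $D$. We write $d_L(n,D)$ for the least dimension of a depth-$L$ encoder that reconstructs every tree in $\mathcal T_{n,D}$.*

Every $L$-layer message-passing network with fixed weights and fixed features is such an encoder. The features and hidden states may have any dimension, so identity features are included. Normalizing by the degrees of neighbors adds at most one to the depth.

### 4.1 FRESH FEATURES

The first baseline is a standard application of random projection.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Fix a tree in $\mathcal T_{n,D}$, and then draw random sign features of dimension $d\ge CD\log n$. With probability at least $1-1/n$, the linear layer with $a=\sqrt D$ reconstructs the tree.*

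### 4.2 FIXED FEATURES WITH A LINEAR LAYER

**Proposition 2.** *Let $n\ge D^5$ and $a\ge1$, and let the features be unit vectors with pairwise inner products at most $1/2$. Suppose that a network reconstructs every tree in $\mathcal T_{n,D}$ and agrees with the linear layer (1) at nodes of degree $D$. Then $d\ge(D-1)^2/1600$.*

Thus the quadratic dependence on $D$ given by Theorem 1 of the GRNN paper is necessary for the layer it analyzes, even on trees.

## 5 THE OPTIMAL EXPONENT FOR FIXED FEATURES

### 5.1 A CORRECTED GIN LAYER

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $c\ge1$, and draw random sign features of dimension $d\ge C(D^{3/2}+c^2)\log n$. With probability at least $1-2/n$, one layer (1) reconstructs, simultaneously, all graphs on $[n]$ of maximum degree at most $D$ in which unlinked nodes have at most $c$ common neighbors. Its MLP is determined by $X$, $D$ and $c$. It has four hidden ReLU layers of width $O(n)$ and a linear output in $\mathbb R^d$.*

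To see where the exponent comes from, let $\delta\approx\sqrt{\log n/d}$. In a linear layer, an edge contributes $2a$ to the score. On the worst tree, three errors compete with it:

- the two self terms contribute about $a^2\delta$;
- a self term and a neighborhood sum contribute about $aD\delta$;
- the two neighborhood sums contribute about $D^{3/2}\delta$.

The second error forces $\delta\lesssim1/D$. However, a given neighborhood sum has a large error against only a few features, and the MLP can subtract those features. Balancing the remaining errors gives $a\approx D^{3/4}$ and $\delta\approx D^{-3/4}$.

### 5.2 A LOWER BOUND AT EVERY FIXED DEPTH

**Theorem 2.** *For every $L\ge1$ and $\eta>0$ there is $K$ such that, whenever $D\ge K$ and $n\ge D^K$,*

$$d_L(n,D)\ge D^{3/2-\eta}.$$

The proof first normalizes the embeddings so that linked nodes have average score at least $1/2$, while nodes with disjoint neighborhoods always have score at most $1$. It then finds a distance at which a node responds to its $D$ branches. Finally, it couples the branches of two disjoint neighborhoods so that their responses align. If $d\le D^{3/2-\eta}$, this alignment pushes their score above $1$.

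Theorem 2 applies to each outcome of a randomized network: below this dimension, every draw of the features fails on some tree. It therefore rules out Theorem 3 and Corollary 1 of the GRNN paper as statements for all degrees, since with mean aggregation they would give $d_1(n,D)=O(\log n)$. The proof there counts the contribution of an edge as $2a$, omitting its aggregation weights.

Combining Theorem 1, with $c=1$, and Theorem 2 gives the exponent.

**Corollary 1.** *Fix $L\ge1$. If $D\to\infty$, $\log n/\log D\to\infty$ and $\log n=D^{o(1)}$, then $d_L(n,D)=D^{3/2+o(1)}$.*

Table 1: Embedding dimension on $\mathcal T_{n,D}$ in the range of Corollary 1.

| features | network | guarantee | dimension |
|---|---|---|---|
| fresh | linear layer | each tree, with high probability | at most $D^{1+o(1)}$ |
| fixed, arbitrary | best network of any fixed depth | all trees | $D^{3/2+o(1)}$ |
| fixed NORF | linear GCN or GIN layer | all trees | $D^{2+o(1)}$ |

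## 6 CONCLUSION

In the range of Corollary 1, the best guarantee for fixed features on trees has exponent $3/2$. One layer attains it, and no fixed number of further layers improves it. Our lower bound does not contain the factor $\log n$ of the upper bound. We leave open whether $D^{3/2}\log n$ is the correct order when $D$ is fixed and $n\to\infty$, and whether a much narrower MLP suffices in Theorem 1.

## REFERENCES

- R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- D. Achlioptas. Database-friendly random projections. *J. Comput. Syst. Sci.*, 2003.
- Anonymous. On reconstructability of graph neural networks. Manuscript, n.d.
- K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- E. Candès, T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.
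- P. Delsarte, J. Goethals, J. Seidel. Spherical codes and designs. *Geom. Dedicata*, 1977.
- K. Dong, Z. Guo, N. Chawla. Pure message passing can estimate common neighbor for link prediction. NeurIPS, 2024.
- S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- P. Frankl, H. Maehara. The Johnson–Lindenstrauss lemma and the sphericity of some graphs. *J. Combin. Theory B*, 1988.
- N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
- J. Hersch. Quatre propriétés isopérimétriques de membranes sphériques homogènes. *C. R. Acad. Sci. Paris*, 1970.
- R. Jain, J. Radhakrishnan, P. Sen. A property of quantum relative entropy with an application to privacy in quantum communication. *J. ACM*, 2009.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
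- R. Kang, L. Lovász, T. Müller, E. Scheinerman. Dot product representations of planar graphs. *Electron. J. Combin.*, 2011.
- S. Khoury, A. Schild. Round elimination via self-reduction. FOCS, 2025.
- N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- J. Reiterman, V. Rödl, E. Šiňajová. Embeddings of graphs in Euclidean spaces. *Discrete Comput. Geom.*, 1989.
- R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. SDM, 2021.
- D. Spielman, S.-H. Teng. Spectral partitioning works. *Linear Algebra Appl.*, 2007.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

# A PROOFS

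## A.1 NOTATIONS AND TOOLS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Inner products of matrices are Frobenius inner products, and $\preceq$ is the positive semidefinite order. We use four known facts.

**(F1)** (Achlioptas, 2003.) For random sign features, a fixed vector $z$ and $0<\gamma<1$, we have $\big||Xz|^2-|z|^2\big|\le\gamma|z|^2$ except with probability at most $2e^{-\gamma^2d/12}$.

**(F2)** (Foucart & Rauhut, 2013, Theorem 9.2.) There is an absolute constant $C$ such that, if $0<\gamma<1$ and $d\ge Ck\gamma^{-2}\log n$, then random sign features have the following property with probability at least $1-1/n$. Every principal submatrix of $X^\top X-I$ of order at most $k$ has norm at most $\gamma$.

**(F3)** (Tropp, 2012, Lemma 3.4.) Independent bounded random symmetric matrices satisfy $\mathbb E\operatorname{tr}\exp\sum_jX_j\le\operatorname{tr}\exp\sum_j\log\mathbb Ee^{X_j}$.

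If $0\preceq X_j\preceq I$, then $\log\mathbb Ee^{X_j}\preceq\mathbb Ee^{X_j}-I\preceq2\mathbb EX_j$. Adding the deterministic summand $-2\sum_j\mathbb EX_j$ therefore gives, for matrices of order at most $d$,

$$\mathbb E\operatorname{tr}\exp\sum_j(X_j-2\mathbb EX_j)\le d.\tag{2}$$

**(F4)** (Hermite expansion; Janson, 1997, Chapters 3–4.) Let $g$ be standard Gaussian in $\mathbb R^D$, and let $y(g)\in\mathbb R^d$ be square integrable. Its normalized Hermite coefficients are $d\times D^k$ matrices $Y_k$, with $Y_1=\mathbb E[y(g)g^\top]$ and $\sum_k\|Y_k\|_F^2=\mathbb E|y(g)|^2$. If $\|O\|\le1$, there are jointly Gaussian standard vectors $g,g'$ with $\mathbb Egg'^\top=O$. For any two such functions $y,y'$,

$$\mathbb E\langle y(g),y'(g')\rangle=\sum_{k\ge0}\operatorname{tr}\big(Y_kO^{\otimes k}Y_k'^\top\big).$$

## A.2 PROOF OF PROPOSITION 1

We have $h_i=Xz_i$, where $z_i=\sqrt D\,e_i+1_{N(i)}$ and $|z_i|^2\le2D$. In a tree, $\langle z_i,z_k\rangle$ equals $2\sqrt D$ for linked pairs and is at most $1$ for unlinked pairs.

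Apply (F1) to all vectors $z_i\pm z_k$, with $\gamma=1/(5\sqrt D)$. By a union bound and polarization, with probability at least $1-1/n$ every inner product changes by at most $0.4\sqrt D$. Linked pairs then score at least $1.6\sqrt D$, and unlinked pairs at most $1.4\sqrt D$. $\square$

## A.3 PROOF OF PROPOSITION 2

Let $\Sigma$ be the covariance matrix of a uniformly chosen feature. Sample nodes $i,k,l$ and a $D$-element set $S$ uniformly without replacement, and choose $j\in S$ uniformly. Put $H=ax_i+\sum_{s\in S}x_s$, so $|H|\le2aD$.

Order the remaining nodes $s$ by $\langle H,x_s\rangle$. Let $T$ be the lowest $D-1$ of them and $T'$ the highest $D-1$. Let $w\ge0$ be the gap between the largest value on $T$ and the smallest value on $T'$.

Set $N(i)=S$, $N(j)=T\cup\{i\}$ and $N(k)=T'\cup\{l\}$. Join a node of $T$ to $l$ by a path through all unused nodes. This gives a tree in $\mathcal T_{n,D}$, so

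$$0<\langle H,h_j-h_k\rangle\le\langle H,\,a(x_j-x_k)+x_i-x_l\rangle-(D-1)w.$$

By exchangeability, the last inner product has mean $2a(1-\mathbb E\langle x_i,x_l\rangle)\le4a$. Hence $(D-1)\mathbb Ew\le4a$.

All but at most $4D$ of the $n$ values $\langle H,x_s\rangle$ lie in an interval of length $w$. Their standard deviation therefore satisfies

$$|\Sigma^{1/2}H|\le w/2+2|H|\sqrt{4D/n}\le w/2+8a/D.$$

For a lower bound, let $z=x_i-x_l$, and take inverses on the range of $\Sigma$. Then $1\le|z|^2\le|\Sigma^{1/2}z||\Sigma^{-1/2}z|$ and $\mathbb E|\Sigma^{-1/2}z|^2\le4d$. Jensen's inequality gives $\mathbb E|\Sigma^{1/2}z|\ge1/(2\sqrt d)$. Since $H$ and $H-az$ have the same law, $\mathbb E|\Sigma^{1/2}H|\ge a/(4\sqrt d)$. Altogether,

$$4a\ge(D-1)\Big(\frac a{2\sqrt d}-\frac{16a}D\Big),$$

and so $\sqrt d\ge(D-1)/40$. $\square$

## A.4 PROOF OF THEOREM 1

Set

$$a=20\max(D^{3/4},c),\qquad\delta=\frac1{10a},\qquad\gamma=\delta\sqrt D\le\frac{D^{-1/4}}{200},\qquad M=X^\top X-I.$$

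Apply (F2) with parameters $(2,\delta)$ and $(2D,\gamma)$. With probability at least $1-2/n$, all entries of $M$ have absolute value at most $\delta$, and

$$|\langle w,Mw'\rangle|\le\gamma|w||w'|\quad\text{for all $D$-sparse }w,w'.\tag{3}$$

In particular, any $D$ entries of $Mw'$ have Euclidean norm at most $\gamma|w'|$.

**The embedding.** Let $S$ have at most $D$ elements. By (3), fewer than $D$ entries of $M1_S$ exceed $\gamma$ in absolute value. Apply $t\mapsto\mathrm{ReLU}(t-\gamma)-\mathrm{ReLU}(-t-\gamma)$ to each entry of $M1_S$, and call the result $u_S$. Then $u_S$ is $D$-sparse and $|u_S|\le\gamma\sqrt D$.

Put $y_S=X(1_S-u_S)$. Since $X^\top y_S-1_S=(M1_S-u_S)-Mu_S$,

$$\|X^\top y_S-1_S\|_\infty\le\gamma+\gamma^2\sqrt D\le1/100.$$

For two such sets $S,T$, expanding the inner product and using (3) gives

$$\big|\langle y_S,y_T\rangle-|S\cap T|\big|\le\big(2\gamma+\gamma^2+\gamma(1+\gamma)^2\big)D\le4\gamma D\le a/1000.$$

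Define $h_i=ax_i+y_{N(i)}$. For $i\ne k$, the score $\langle h_i,h_k\rangle$ differs from

$$2a\cdot1[k\in N(i)]+|N(i)\cap N(k)|$$

by at most $a^2\delta+2a/100+a/1000<a/4$. Linked pairs score more than $a$. Unlinked pairs score at most $c+a/4<a$.

**The MLP.** Its input is $z=X(ae_i+1_S)$, where $S=N(i)$. Let $\psi(t)=\mathrm{ReLU}(3t-1)-\mathrm{ReLU}(3t-2)$, applied entrywise. It sends any vector within $1/3$ of a $0/1$ vector, in the maximum norm, to that vector.

1. We have $\|X^\top z/a-e_i\|_\infty\le\delta+(1+\gamma\sqrt D)/a<1/3$. The first hidden layer thus computes $e_i=\psi(X^\top z/a)$. A linear map then gives $q=X^\top(z-aXe_i)=1_S+M1_S$.
2. The second computes $\psi(q)$. The error $r=\psi(q)-1_S$ has entries in $[-1,1]$, and vanishes at every coordinate where $M1_S$ is at most $1/3$ in absolute value. Hence $r$ is $D$-sparse and $|r|\le3\gamma\sqrt D$.
3. We have $q-M\psi(q)=1_S-Mr$ and $\|Mr\|_\infty\le3\gamma^2\sqrt D<1/3$. The third layer applies $\psi$ to this vector and obtains $1_S$.
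4. The fourth computes $u_S$. The output is $X(ae_i+1_S-u_S)=h_i$.

Earlier values are carried forward using $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$, so the width is $O(n)$. $\square$

## A.5 PROOF OF THEOREM 2

Suppose the theorem fails for some $L$ and $\eta$. We may assume $\eta\le1/4$. There is then a sequence of depth-$L$ encoders $h$, each reconstructing all of $\mathcal T_{n,D}$, with $D\to\infty$ and $\log n/\log D\to\infty$. After padding with zeros, their dimension is $d=\lceil D^{3/2-\eta}\rceil$.

All asymptotics refer to this sequence, and constants may depend on $L$ and $\eta$. Put

$$\beta^2=8\sqrt d,\qquad\kappa=D/\beta^2,\qquad\tau=\frac{\log D}{\sqrt D}.$$

For large $D$ we have $D^{5/8}\le\beta^2\le D$ and $1\le\kappa\le D^{3/8}$.

A quantity is *negligible* if it is $O(D^{-q})$ for every fixed $q$. We use the stochastic domination notation of random matrix theory. For a random variable $0\le\xi\le D^{O(1)}$ and a number $b\ge1$, write $\xi\prec b$ if $\Pr(\xi>D^\zeta b)$ is negligible for every fixed $\zeta>0$. By Markov's inequality, this is equivalent to $(\mathbb E\xi^q)^{1/q}\le D^{o(1)}b$ for every fixed $q$. Such bounds can be added and multiplied, and they are preserved by conditional expectation.

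Label the nodes of the infinite $D$-regular tree independently and uniformly from $[n]$. Let $B_r(u)$ be the ball of radius $r$ around $u$. The *view* $V_u$ is the labeled ball $B_L(u)$, up to rooted isomorphism. A view is *proper* if its labels are distinct, in which case $h(V)$ is defined. Two views are *disjoint* if they share no label. Any $D^{O(1)}$ independent labels are distinct except with negligible probability.

### Step 1: Normalizing the encoder

**Lemma 1.** *Let $\mathcal A$ be a set of proper views, with vectors $x(V)\in\mathbb R^d$ such that*

$$\langle x(V),x(V')\rangle<\frac{|x(V)||x(V')|}{2\sqrt d}\quad\text{for all disjoint }V,V'\in\mathcal A.$$

*Then $\Pr(V_u\in\mathcal A)$ is negligible, uniformly in $\mathcal A$.*

*Proof.* Scale the vectors to unit length. A view with $x(V)=0$ has no disjoint partner in $\mathcal A$, so we may give it any unit vector. Let $t=\langle x,x'\rangle$ for two independent views conditioned to lie in $\mathcal A$. Then

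$$\mathbb Et^2=\|\mathbb Exx^\top\|_F^2\ge1/d,\qquad\mathbb Et^3=|\mathbb Ex^{\otimes3}|^2\ge0.$$

With $\delta=1/(2\sqrt d)$, it follows that $(t-\delta)(t+2\delta)^2=t^3+3\delta t^2-4\delta^3$ has mean at least $d^{-3/2}$. This polynomial is nonpositive on disjoint pairs and is always at most $3$. Therefore

$$\Pr(V_u\in\mathcal A)^2\le3d^{3/2}\Pr(\text{two independent views share a label}).\qquad\square$$

**Lemma 2.** *There is a function $f$ from views to $\mathbb R^d$ such that, writing $f_u=f(V_u)$:*

1. *$|f|\le\beta$ and $\mathbb Ef_u=0$;*
2. *$\langle f(V),f(V')\rangle\le1$ for all disjoint views $V,V'$;*
3. *$\mathbb E\langle f_u,f_v\rangle\ge1/2$ for adjacent $u,v$.*

*Proof.* **A common threshold.** For each proper view $V$, choose a disjoint proper view $V^*$ maximizing $\langle h(V),h(V^*)\rangle$. Call an edge $uv$ *clean* if the labels on $B_L(u)\cup B_L(v)$ are distinct and avoid both $V_u^*$ and $V_v^*$. The labels outside $B_L(u)$ are independent of $V_u$, and likewise for $v$. So an edge is clean except with negligible probability.

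Given a clean edge, join a leaf of $B_L(u)\cup B_L(v)$ to a leaf of $V_u^*$ by a path through all unused labels. The result lies in $\mathcal T_{n,D}$ and preserves all three views. Hence $\langle h(V_u),h(V_v)\rangle>\langle h(V_u),h(V_u^*)\rangle$, and the same holds with $u,v$ exchanged.

Put $\theta(V)=\langle h(V),h(V^*)\rangle+\iota$. There are finitely many views, so for small enough $\iota>0$,

$$\begin{aligned}\langle h(V),h(V')\rangle&<\min(\theta(V),\theta(V'))&&\text{for disjoint proper views},\\ \langle h(V_u),h(V_v)\rangle&\ge\max(\theta(V_u),\theta(V_v))&&\text{for clean edges}.\end{aligned}$$

Discard the improper views and those with $\theta\le0$. By Lemma 1, they have negligible probability. For the retained views, set $z(V)=h(V)/\sqrt{\theta(V)}$. These vectors have inner product less than $1$ on disjoint pairs and at least $1$ on clean edges.

Let $|p|\le1$. The retained views with $\langle p,z\rangle\ge1$ have negligible probability, uniformly in $p$. Indeed, any two disjoint ones satisfy $\langle z-p,z'-p\rangle<0$, so Lemma 1 applies.

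**Centering.** For $|p|<1$ and $\langle p,z\rangle<1$, put $\alpha=\sqrt{1-|p|^2}$ and

$$\Lambda_pz=\frac{\alpha z+\frac{\langle p,z\rangle}{1+\alpha}\,p-p}{1-\langle p,z\rangle}.$$

Splitting $z$ and $z'$ into components parallel and perpendicular to $p$ verifies that

$$1-\langle\Lambda_pz,\Lambda_pz'\rangle=\frac{(1-|p|^2)(1-\langle z,z'\rangle)}{(1-\langle p,z\rangle)(1-\langle p,z'\rangle)}.\tag{4}$$

Choose a continuous $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\beta/2]$ and $0$ on $[\beta,\infty)$. Define $f^p(V)=\chi(|\Lambda_pz|)\Lambda_pz$ for retained views with $\langle p,z\rangle<1$, and $f^p(V)=0$ otherwise.

This is continuous in $p$ on the open unit ball. Indeed, if $|p_0|<1$ and $\langle p_0,z\rangle=1$, then $|z|>1$. By (4), $|\Lambda_pz|\to\infty$ as $p\to p_0$ with $\langle p,z\rangle<1$.

As $p$ tends to a unit vector $e$, we have $f^p(V)\to-e$ for every retained view with $\langle e,z\rangle<1$. The other views have negligible probability, and $|f^p|\le\beta$. By compactness, $\langle\mathbb Ef^p(V_u),p\rangle<0$ everywhere on some sphere about the origin of radius less than $1$. Brouwer's theorem gives a point $p$ inside it with $\mathbb Ef^p(V_u)=0$. Set $f=f^p$.

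Property 1 holds by construction, and property 2 follows from (4). By (4) and Lemma 1, the views with $|\Lambda_pz|>\beta/2$ have negligible probability, since $(\beta/2)^2=2\sqrt d$. Thus, outside a negligible event, $uv$ is clean and $f=\Lambda_pz$ at both ends. In that case (4) gives $\langle f_u,f_v\rangle\ge1$. As $|f|\le\beta$, property 3 follows. $\square$

From now on, $f$ and $f'$ also denote the values of this function on two independent views, and $\Sigma=\mathbb Eff^\top$.

Let $t=\langle f,f'\rangle$. For fixed odd $q$, we have $\mathbb Et^q=|\mathbb Ef^{\otimes q}|^2\ge0$. Lemma 2 then gives $\mathbb E|t|^q\le2\,\mathbb E\max(t,0)^q\le3$ for large $D$. Since $|\Sigma^{1/2}f|^2=\mathbb E[t^2\mid f]$ and $\|\Sigma\|_F^2=\mathbb Et^2$, we obtain

$$|\langle f,f'\rangle|\prec1,\qquad|\Sigma^{1/2}f|\prec1,\qquad\|\Sigma\|_F^2\le3.\tag{5}$$

### Step 2: Locating the response to the branches

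Write $\mathbb E_S$ for conditional expectation given the labels on a node set $S$. By independence, $\mathbb E_S\mathbb E_T=\mathbb E_{S\cap T}$. For an edge $uv$, let $S_r=B_r(u)\cup B_r(v)$ and $S_{-1}=\emptyset$. In a tree, $B_r(u)\cap B_r(v)=S_{r-1}$. Therefore

$$\rho_r:=\mathbb E\langle\mathbb E_{B_r(u)}f_u,\mathbb E_{B_r(v)}f_v\rangle=\mathbb E\langle\mathbb E_{S_{r-1}}f_u,\mathbb E_{S_{r-1}}f_v\rangle.$$

Lemma 2 gives $\rho_0=0$ and $\rho_L\ge1/2$. Fix $0\le r<L$ with $\rho_{r+1}-\rho_r\ge1/(2L)$, and put $m=\frac12(\mathbb E_{B_r(v)}f_v+\mathbb E_{S_r}f_v)$. By the symmetry between $u$ and $v$, the cross terms cancel in the first equality below:

$$\rho_{r+1}-\rho_r=2\,\mathbb E\langle\mathbb E_{S_r}f_u-\mathbb E_{B_r(u)}f_u,\,m\rangle=2\,\mathbb E\langle f_u,\,m-\mathbb E_{B_r(u)}m\rangle.\tag{6}$$

Fix $u$, with neighbors $v_1,\dots,v_D$. Write $m_j$ and $S_i^j$ for the objects attached to the edge $uv_j$. *Block $j$* consists of the nodes at distance $r+1$ from $u$ in the branch through $v_j$. The vector $m_j$ depends only on the labels of $B_r(u)$ and of block $j$.

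A *sample* consists of the labels on $B_L(u)$, together with an independent second copy of the labels of each block. Index the two copies by $+$ and $-$. For $s\in\{\pm1\}^D$, let $y(s)$ be the value of $f_u$ when each block $j$ uses copy $s_j$. Let $m_j^\pm$ be the two values of $m_j$. A sample determines the $d\times D$ matrices

$$\Delta=[\Delta_1,\dots,\Delta_D],\quad\Delta_j=\tfrac12(m_j^+-m_j^-),\qquad Y=\mathbb E_g[y(\operatorname{sgn}g)\,g^\top],$$

where $g$ is standard Gaussian in $\mathbb R^D$. We have $|\Delta_j|\le\beta$, and $\|Y\|_F\le\beta$ by (F4).

Let $\Pi$ be the projection onto the eigenspaces of $\Sigma$ with eigenvalue at most $\tau$, and let $\Pi^\perp=I-\Pi$.

**Lemma 3.** *$\mathbb E\langle Y,\Pi\Delta\rangle\ge D/(11L)-o(D)$.*

*Proof.* For fixed $s$, the selected labels have the original law, and the unselected copies are independent of them. By (6),

$$\mathbb E\langle y(s),s_j\Delta_j\rangle=\tfrac12\mathbb E\langle f_u,m_j-\mathbb E_{B_r(u)}m_j\rangle\ge\frac1{8L}.$$

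Since $\mathbb E|g_j|=\sqrt{2/\pi}$, summing over $j$ gives $\mathbb E\langle Y,\Delta\rangle\ge D/(11L)$.

By (F4) and Jensen's inequality, $\mathbb E\|\Pi^\perp Y\|_F^2\le\operatorname{tr}(\Pi^\perp\Sigma)$ and $\mathbb E\|\Pi^\perp\Delta\|_F^2\le D\operatorname{tr}(\Pi^\perp\Sigma)$. By (5), $\operatorname{tr}(\Pi^\perp\Sigma)\le3/\tau$. Cauchy–Schwarz gives $|\mathbb E\langle Y,\Pi^\perp\Delta\rangle|\le3\sqrt D/\tau=o(D)$. $\square$

### Step 3: An operator norm bound

For two independent samples, the entries of $\Delta^\top\Delta'$ are $\prec1$ in absolute value. We want operator norm $\prec\sqrt D$, as if the entries were independent and centered. They need not be, because the columns of $\Delta$ share the labels near $u$. We obtain the bound after removing a small part of $\Pi\Delta$.

**Lemma 4.** *Let $uv$ be an edge, $i\ge0$ and $\sigma=f_vf_v^\top$. There is $\Xi\succeq0$, determined by the labels on $B_i(u)$, with $\|\Xi\|\le\beta^2$ and*

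$$\mathbb E_{B_i(u)}\sigma\preceq2\,\mathbb E_{S_{i-1}}\sigma+\Xi,\qquad\mathbb E\operatorname{tr}\Xi\le\frac{\beta^2\log(1+d)}D.$$

*Proof.* For each neighbor $w$ of $v$, let $H_w=\mathbb E_{B_i(v)\cup B_i(w)}\sigma-2\,\mathbb E_{B_i(v)}\sigma$. Let $H_w^+$ be its positive part, and let $X_w$ be the projection onto the range of $H_w^+$. Moving the conditional expectations from $\sigma$ to $X_w$ gives

$$\sum_w\mathbb E\operatorname{tr}H_w^+=\sum_w\mathbb E\operatorname{tr}(X_wH_w)=\mathbb E\operatorname{tr}(\sigma\Gamma),\qquad\Gamma=\sum_w\big(X_w-2\,\mathbb E_{B_i(v)}X_w\big).$$

Given the labels on $B_i(v)$, the $X_w$ are independent. By (2) and Jensen's inequality, $\mathbb E\max(0,\lambda_{\max}(\Gamma))\le\log(1+d)$. Since $\operatorname{tr}\sigma\le\beta^2$, the displayed sum is at most $\beta^2\log(1+d)$. Its $D$ terms are equal by symmetry.

Take $\Xi=\mathbb E_{B_i(u)}H_u^+$, and apply $\mathbb E_{B_i(u)}$ to $H_u\preceq H_u^+$. $\square$

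Let $W$ be a matrix with $d$ columns, at most $d$ rows and norm at most $D^{O(1)}$. It may be random, provided that it is independent of the labeled tree and the sample. For $b\ge1$, call $(W,b)$ *admissible* if

$$|Wf_u|\prec b,\qquad\sqrt D\,\|W\Sigma^{1/2}\|\prec b,\qquad\sqrt\kappa\,\|W\|\prec b.\tag{7}$$

By (5), the three pairs in Table 2 are admissible.

Table 2: Upper bounds for the three quantities in (7).

| $W$ | $b$ | first | second | third |
|---|---|---|---|---|
| $\Pi$ | $\beta$ | $\beta$ | $\sqrt{D\tau}$ | $\sqrt\kappa$ |
| $\Sigma^{1/2}\Pi$ | $1$ | $\lvert\Sigma^{1/2}f_u\rvert$ | $\log D$ | $\sqrt{\kappa\tau}$ |
| $\Sigma^{-1/2}\Pi^\perp$ | $\sqrt D$ | $\lvert\Sigma^{1/2}f_u\rvert/\tau$ | $\sqrt D$ | $\sqrt{\kappa/\tau}$ |

**Lemma 5.** *There is a $D\times D$ matrix $R$ with $\|R\|\le1$, determined by the sample, such that:*

1. *$\|W\Delta R\|\prec b$ for every admissible pair $(W,b)$;*
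2. *$\mathbb E\|\Pi\Delta(I-R)\|_F\le D^{o(1)}\beta^2/\sqrt\kappa$.*

*Proof.* For $0\le i\le r$, let $\mathcal F_i$ be the $\sigma$-field generated by the labels on $B_i(u)$. Let $\mathcal F_{r+1}$ be generated by the whole sample. With $\sigma_j=f_{v_j}f_{v_j}^\top$, define

$$Q_j^i=\mathbb E_{S_i^j}\sigma_j\quad(-1\le i<r),\qquad Q_j^r=\Delta_j\Delta_j^\top.$$

Then $Q_j^{-1}=\Sigma$. For $i\ge0$, the matrices $Q_1^i,\dots,Q_D^i$ are $\mathcal F_{i+1}$-measurable and are independent given $\mathcal F_i$. With the matrices $\Xi_j^i$ from Lemma 4,

$$\mathbb E[Q_j^i\mid\mathcal F_i]\preceq2Q_j^{i-1}+\Xi_j^i.\tag{8}$$

For $i<r$, this is the statement of Lemma 4. For $i=r$, it follows from that lemma and Jensen's inequality, which gives

$$\mathbb E[\Delta_j\Delta_j^\top\mid\mathcal F_r]\preceq\mathbb E_{B_r(u)}m_jm_j^\top\preceq\tfrac12\big(Q_j^{r-1}+\mathbb E_{B_r(u)}\sigma_j\big).$$

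Jensen's inequality also gives $\operatorname{tr}(WQ_j^iW^\top)\prec b^2$ for every admissible pair, uniformly in $j$.

**An inductive decomposition.** For $i=-1,\dots,r$, we construct $\mathcal F_{i+1}$-measurable sets $J_i\subseteq[D]$ and matrices $P_i,Z_i\succeq0$ such that:

- (a) $\sum_{j\in J_i}Q_j^i\preceq P_i+Z_i$;
- (b) $\mathbb E\operatorname{tr}Z_i=O(\beta^2\log D)$ and $\mathbb E(D-|J_i|)=O(\beta^2\log D/\kappa)$;
- (c) $\|WP_iW^\top\|\prec b^2$ for every admissible pair.

Start with $J_{-1}=[D]$, $P_{-1}=D\Sigma$ and $Z_{-1}=0$. At stage $i\ge0$, put

$$P=2P_{i-1}+\kappa I,\qquad Z=2Z_{i-1}+\sum_j\Xi_j^i,\qquad A=Z(P+Z)^{-1}.$$

These matrices are $\mathcal F_i$-measurable. By (8), $\sum_{j\in J_{i-1}}\mathbb E[Q_j^i\mid\mathcal F_i]\preceq P+Z$. Also,

$$A(P+Z)A^\top=Z(P+Z)^{-1}Z\preceq Z,\qquad(I-A)(P+Z)(I-A)^\top=P(P+Z)^{-1}P\preceq P.\tag{9}$$

Define

$$J_i=\{j\in J_{i-1}:\operatorname{tr}(AQ_j^iA^\top)\le\kappa\},$$

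$$Z_i=2\sum_{j\in J_{i-1}}AQ_j^iA^\top,\qquad P_i=2\sum_{j\in J_i}(I-A)Q_j^i(I-A)^\top.$$

All these matrices have norm at most $D^{O(1)}$, because $P\succeq I$ and there are at most $L$ stages.

Property (a) follows from the inequality $Q\preceq2AQA^\top+2(I-A)Q(I-A)^\top$, which holds for all $Q\succeq0$. For (b), (9) gives $\mathbb E\operatorname{tr}Z_i\le2\,\mathbb E\operatorname{tr}Z=O(\beta^2\log D)$, and we have $|J_{i-1}\setminus J_i|\le\operatorname{tr}Z_i/\kappa$.

For (c), condition on $\mathcal F_i$ and $W$. The matrices

$$X_j=1[j\in J_i]\;W(I-A)Q_j^i(I-A)^\top W^\top$$

are then independent and positive semidefinite. By (9), the sum of their conditional means is at most $WPW^\top$. The induction hypothesis and (7) give $\|WPW^\top\|\prec b^2$. By the definition of $J_i$,

$$\|X_j\|\le2\operatorname{tr}(WQ_j^iW^\top)+2\kappa\|W\|^2\prec b^2.$$

Fix $\zeta>0$, and replace $X_j$ by zero whenever its norm exceeds $D^\zeta b^2$. This changes the sum with negligible probability and can only decrease the conditional means. Apply (2) to the truncated matrices divided by $D^\zeta b^2$, followed by Markov's inequality. Outside a further event of probability at most $de^{-\log^2D}$,

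$$\Big\|\sum_jX_j\Big\|\le2\|WPW^\top\|+D^\zeta b^2\log^2D.$$

As $\zeta$ is arbitrary, (c) follows.

**The matrix $R$.** Take $A$ from stage $r$, and let $I_J$ be the coordinate projection onto $J=J_r$. Put $H_1=(I-A)\Delta I_J$ and $H_2=A\Delta I_J$. Then $2H_1H_1^\top=P_r$ and $\|H_2\|_F^2\le\operatorname{tr}Z_r$.

Let $F$ be the projection onto the span of the right singular vectors of $H_2$ with singular value greater than $\sqrt\kappa$. Its rank is at most $\operatorname{tr}Z_r/\kappa$. Set $R=I_J(I-F)$. Then

$$\|W\Delta R\|\le\|WH_1\|+\sqrt\kappa\,\|W\|\prec b,$$

which is the first claim.

For the second claim, write $\Delta(I-R)=\Delta(I-I_J)+H_2F+H_1F$. By Cauchy–Schwarz,

$$\mathbb E\|\Pi\Delta(I-R)\|_F\le\beta\sqrt{\mathbb E(D-|J|)}+\sqrt{\mathbb E\operatorname{tr}Z_r}+\sqrt{\mathbb E\operatorname{rank}F\cdot\mathbb E\|\Pi H_1\|^2}.$$

Now use (b), the inequality $\kappa\le\beta^2$, and (c) for the pair $(\Pi,\beta)$. Each term is at most $D^{o(1)}\beta^2/\sqrt\kappa$. $\square$

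**Lemma 6.** *Let $U=\Pi\Delta R$, and let primes denote an independent sample. For large $D$,*

$$\mathbb E\langle Y,U\rangle\ge\frac D{12L},\qquad\|U^\top U'\|\prec\sqrt D.$$

*Proof.* By Lemma 5,

$$|\mathbb E\langle Y,\Pi\Delta(I-R)\rangle|\le D^{o(1)}\beta^3/\sqrt\kappa=D^{o(1)}\beta^4/\sqrt D=D^{1-\eta+o(1)}.$$

Together with Lemma 3, this proves the first inequality.

Apply Lemma 5 to the primed sample and the pairs in Table 2. This gives

$$\|U'\|\prec\beta,\qquad\|\Sigma^{1/2}U'\|\prec1,\qquad\|\Sigma^{-1/2}\Pi^\perp\Delta'R'\|\prec\sqrt D.$$

We claim that $(U'^\top,\sqrt D)$ is admissible for the unprimed sample. Since $\sqrt\kappa\,\beta=\sqrt D$, the first two bounds give the last two conditions in (7). For the remaining condition, (5) and Jensen's inequality give $|\langle\Delta_j',f_u\rangle|\prec1$, uniformly in $j$. Writing $\Pi=I-\Pi^\perp$, we obtain

$$|U'^\top f_u|\le|\Delta'^\top f_u|+\|\Sigma^{-1/2}\Pi^\perp\Delta'R'\|\,|\Sigma^{1/2}f_u|\prec\sqrt D.$$

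This proves the claim. Lemma 5 now gives $\|U'^\top U\|=\|U'^\top\Delta R\|\prec\sqrt D$. $\square$

### Step 4: Aligning two disjoint neighborhoods

Take two independent samples, and put

$$\lambda=D^{-1/2-\eta/2},\qquad O=\lambda\,U^\top U'.$$

Let $\mathcal G$ be the event that the samples share no label and $\|O\|\le D^{-\eta/4}$. By Lemma 6, its complement has negligible probability.

Let $Y_k$ and $Y_k'$ be the Hermite coefficients of $g\mapsto y(\operatorname{sgn}g)$ and $g\mapsto y'(\operatorname{sgn}g)$, so that $Y_1=Y$. For every pair of samples, define

$$\phi_k=\operatorname{tr}\big(Y_kO^{\otimes k}Y_k'^\top\big)=\lambda^k\big\langle Y_k(U^\top)^{\otimes k},\;Y_k'(U'^\top)^{\otimes k}\big\rangle.$$

The two arguments of the last inner product are independent and identically distributed. Hence

$$\mathbb E\phi_k=\lambda^k\big\|\mathbb E\,Y_k(U^\top)^{\otimes k}\big\|_F^2\ge0\quad\text{for every }k\ge0.\tag{10}$$

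On $\mathcal G$, Lemma 2 gives $\langle y(s),y'(s')\rangle\le1$ for **all** $s,s'$. This is where we need the encoder to succeed on all trees. Choose $s=\operatorname{sgn}g$ and $s'=\operatorname{sgn}g'$, where $g,g'$ are jointly Gaussian with cross-covariance $O$. By (F4), $\sum_k\phi_k\le1$ on $\mathcal G$.

Let $k_0=\lceil4/\eta\rceil$. On $\mathcal G$,

$$\sum_{k>k_0}|\phi_k|\le\|O\|^{k_0}\sum_k\|Y_k\|_F\|Y_k'\|_F\le\beta^2/D\le1.$$

So $\sum_{k\le k_0}\phi_k$ is at most $2$ on $\mathcal G$, and it is at most $D^{O(1)}$ everywhere. Its expectation is therefore at most $3$ for large $D$. By (10), we may drop every term except $k=1$. Using Lemma 6,

$$3\ \ge\ \lambda\|\mathbb EYU^\top\|_F^2\ \ge\ \frac\lambda d\big(\operatorname{tr}\mathbb EYU^\top\big)^2\ \ge\ \frac{\lambda D^2}{144L^2d}\ =\ \Omega(D^{\eta/2}).$$

This is impossible as $D\to\infty$, which proves Theorem 2. $\square$
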